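# MINIMAX DISTRIBUTION ESTIMATION FOR DOUBLY CURRENT STATUS CENSORING WITH UNKNOWN NUISANCE DISTRIBUTIONS

Claude

*Autonomous unpublished manuscript*

Under doubly current status censoring (DCSC) an initiating event occurs at time $B$, a second event occurs at time $B+T$, and we see only a monitoring time $Z$ and the statuses of the two events at that time. We develop the minimax theory of estimating the cdf ($\beta=0$) and the density ($\beta=1$) of $T$ when the distributions of $B$ and $Z$ are unknown. The three times are independent, $Z$ has a continuous positive density on $[0,1]$, and the risk is the mean integrated squared error over $[0,a]$, $a<1$. The cdf of $T$ lies in a local Sobolev class of integer order $\alpha\ge2$ with densities bounded away from zero. There are three results. (i) If the density of $B$ is bounded away from zero and lies in a local Sobolev class of integer order $\gamma\ge1$, the minimax rate is $n^{-2(\alpha-\beta)/(2\alpha+3)}$. We find the sharp constant, which changes as $\gamma$ passes through $\alpha$, and one data-driven estimator attains it in all cases. (ii) If this density is only Hölder of order $\gamma<1$, the minimax rate drops to $(\log n)^{-4(\alpha-\beta)/(1-\gamma)}$. The proof rests on a sharp quantitative form of Titchmarsh's convolution theorem. (iii) For an arbitrary fixed distribution of $B$ with $\mathbb P(B<1)>0$, observing the status of the first event is asymptotically as good, up to a factor $1+\epsilon$ in the minimax risk, as knowing its distribution.

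*MSC2020 subject classifications.* Primary 62G05, 62G07; secondary 62N01, 45D05.

*Key words and phrases.* Adaptation, current status data, deconvolution, nuisance function, sharp minimax, Volterra equation.

## 1. Introduction.

Current status censoring (CSC) arises when each subject is inspected once and we learn only whether an event has already happened; see Jewell and van der Laan (2004) and Groeneboom and Jongbloed (2014). Efromovich (2021, 2022) found the sharp minimax risk for this model and estimators that attain it. The first of these papers closes with an open problem: to develop efficient estimation for *doubly* CSC when the nuisance variables are unobserved and their distributions are unknown.

In DCSC the lifetime of interest $T$ starts at a hidden time $B$ and ends at the hidden time $B+T$. If only the status of the second event is recorded and both distributions are unknown, they can be interchanged and neither is identifiable. We therefore study the model, also described in Section 6.3 of Efromovich (2021), in which the data are $n$ independent copies of
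$$(Z,\Delta',\Delta),\qquad \Delta':=I(B\le Z),\quad \Delta:=I(B+T\le Z).$$

GENERAL EXAMPLE. A disease has a silent phase, which a laboratory test can detect, followed by a symptomatic phase. In a cross-sectional survey a person of age $Z$ is classified as healthy, silently ill or symptomatic. Here $B$ is the age at onset and $T$ is the length of the silent phase. No duration is ever measured, and the distribution of the age at onset must be learned from the same survey.

Write $F,G,H$ for the cdfs of $T$, $B$, $B+T$, and $f,g,p$ for the densities of $T,B,Z$. Set $u*v(z):=\int_0^zu(z-t)v(t)\,dt$. Let $\|\cdot\|$ and $\|\cdot\|_a$ be the norms of $L_2[0,1]$ and $L_2[0,a]$, where $a\in(0,1)$ is fixed. We estimate $F^{(\beta)}$, $\beta\in\{0,1\}$, under the mean integrated squared error (MISE) $\mathbb E\|\hat\Psi-F^{(\beta)}\|_a^2$.

ASSUMPTION 1. The nonnegative variables $B,T,Z$ are independent, $Z\in[0,1]$, and $p$ is continuous and positive on $[0,1]$.

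Under this assumption
$$\mathbb E(\Delta'|Z=z)=G(z),\qquad \mathbb E(\Delta|Z=z)=H(z)=G*f(z).\tag{1.1}$$
Thus we must solve a Volterra equation of the first kind whose kernel and right side are both seen through binary responses.

ASSUMPTION 2. For an integer $\alpha\ge2$ and $Q,\rho>0$, the restriction of $F$ to $[0,1]$ belongs to
$$\mathcal F:=\{F:\ F(0)=0,\ \|(F-F_0)^{(\alpha)}\|^2\le Q,\ \max|f-f_0|\le\rho\}.$$
The pivot $F_0$ is infinitely differentiable, $F_0(0)=0$, $F_0(1)<1-\rho$, and $f_0:=F_0'>\rho$ on $[0,1]$.

ASSUMPTION 3. The restriction of $G$ to $[0,1]$ belongs to
$$\mathcal G:=\{G:\ G(0)=0,\ [g-g_0]_\gamma^2\le Q',\ \max|g-g_0|\le\rho\},$$
where $Q'>0$ and the pivot $G_0$ satisfies the same conditions as $F_0$. Either $\gamma$ is a positive integer and $[u]_\gamma:=\|u^{(\gamma)}\|$, or $0<\gamma<1$ and $[u]_\gamma:=\sup_{x\ne y}|u(x)-u(y)|/|x-y|^\gamma$.

Put $\nu:=\alpha-\beta$ and $r_n:=n^{-2\nu/(2\alpha+3)}$. Under Assumptions 1–3 the smoothness of the nuisance density creates four regimes.

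| Smoothness of $g$ | Minimax rate | Sharp constant |
|---|---|---|
| $0<\gamma<1$ | $(\log n)^{-4\nu/(1-\gamma)}$ | not determined |
| $1\le\gamma<\alpha$ | $r_n$ | (2.4) with $d=d_\infty$ |
| $\gamma=\alpha$ | $r_n$ | (2.2), depends on $Q$ and $Q'$ |
| $\gamma>\alpha$ | $r_n$ | (2.4) with $d=d_0$, as if $G$ were known |

The first row has no counterpart in CSC, where a nuisance density rougher than the estimand need not slow down estimation (Efromovich (2021), Theorem 3.2). In DCSC one square integrable derivative of $g$ gives a polynomial rate for every $\alpha$, while no Hölder exponent below one does.

Let us describe the closest earlier work. Jewell, Malani and Vittinghoff (1994) and van der Laan, Bickel and Jewell (1997) study DCSC with a specified distribution of the initiating time. Van der Laan and Jewell (2003) study the current status of several ordered events, with the marginal distributions of the event times as estimands.

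In regression form, (1.1) is known as Laplace deconvolution. Abramovich, Pensky and Rozenholc (2013) obtain polynomial rates for a known smooth kernel, and Vareschi (2015) obtains rates, up to logarithms, for a noisy kernel with a finite degree of ill-posedness. Unknown operators and error distributions are treated by Neumann (1997), Efromovich and Koltchinskii (2001), Cavalier and Hengartner (2005), Hoffmann and Reiss (2008) and Johannes (2009). These papers use a known diagonalizing basis or assume a degree of ill-posedness. Belomestny and Goldenshluger (2021) study deconvolution when the transform of a known kernel has zeros. We are not aware of earlier sharp minimax results for DCSC, or of an earlier minimax rate for Hölder kernels.

The paper is organized as follows. Section 2 gives the lower bound, and Sections 3 and 4 give an oracle-estimator and an adaptive estimator that attain it. Section 5 treats $\gamma<1$, Section 6 treats an arbitrary distribution of $B$, and Section 7 contains the proofs. In the terminology of Efromovich (2021), a *dealer's* bound holds for rules that know the function classes, and an *oracle*-estimator is tuned with the help of unknown quantities.

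In what follows $k:=\beta+1$, $\bar u(z):=\int_0^zu$ and $\mathbf e:=(1,0)^\top$. For a sample size $n$ we divide $[0,1]$ into *bins* of width $w:=2^{-\lceil(3/4)\log_2n\rceil}$. The *regressograms* $\hat G$ and $\hat H$ are the averages of $\Delta'$ and $\Delta$ over each bin (zero on an empty bin), and $\hat p$ is the histogram of $Z$.

## 2. Dealer's lower bound for CDF and density.

Let $\gamma\ge1$. The conditional covariance matrix of $(\Delta/g(0),\Delta')$ given $Z=x$, divided by $p(x)$, is
$$\Sigma(x):=\frac1{p(x)}\begin{pmatrix}H(1-H)/g^2(0)&H(1-G)/g(0)\\ H(1-G)/g(0)&G(1-G)\end{pmatrix}(x).$$
It is positive definite for $x>0$. For a nonnegative definite $2\times2$ matrix $P$ set
$$\mu(P,\Sigma):=\min_{c\in\mathbb R^2}\{c^\top\Sigma c+(\mathbf e-c)^\top P(\mathbf e-c)\}=\mathbf e^\top P^{1/2}(I+P^{1/2}\Sigma^{-1}P^{1/2})^{-1}P^{1/2}\mathbf e.\tag{2.1}$$
This is the Bayes risk for the first coordinate of a normal vector with covariance $P$, observed in normal noise with covariance $\Sigma$.

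Let $S:=\infty$ if $\gamma<\alpha$, $S:=Q'$ if $\gamma=\alpha$, and $S:=0$ if $\gamma>\alpha$. Define
$$\mathcal P(F,G):=\sup_P\frac1\pi\int_0^a\!\!\int_0^\infty\omega^{2k}\mu(P(x,\omega),\Sigma(x))\,d\omega\,dx,\tag{2.2}$$
where the supremum is over measurable nonnegative definite $P(x,\omega)$ such that
$$\frac1\pi\iint\omega^{2\alpha+2}P_{11}\le Q,\qquad\frac1\pi\iint\omega^{2\alpha+2}P_{22}\le S.\tag{2.3}$$
For $S\in\{0,\infty\}$ we show in Section 7.1 that
$$\mathcal P(F,G)=\frac{2\alpha+3}{2\beta+3}\,Q\left[\frac{\nu\,d}{\pi Q(\alpha+\beta+3)(2\alpha+3)}\right]^{2\nu/(2\alpha+3)},\tag{2.4}$$
where the coefficient of difficulty $d=d_S$ is
$$d_\infty:=\int_0^a\frac{H(x)(1-H(x))}{g^2(0)p(x)}\,dx,\qquad d_0:=\int_0^a\frac{H(x)(1-H(x)/G(x))}{g^2(0)p(x)}\,dx.$$

THEOREM 2.1. *Suppose that Assumptions 1–3 hold with an integer $\gamma\ge1$, and $\beta\in\{0,1\}$. Then*
$$\liminf_{n\to\infty}\ \inf_{\hat\Psi}\ \sup_{F\in\mathcal F,\,G\in\mathcal G}\frac{\mathbb E\|\hat\Psi-F^{(\beta)}\|_a^2}{r_n\mathcal P(F,G)}\ge1,$$
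*where $\hat\Psi$ may depend on the sample, $p$, $\mathcal F$ and $\mathcal G$. With $S=0$ the bound also holds if $G=G_0$ is known.*

Let us comment on the result. The coefficient $d_\infty$ contains the variance of $\Delta$ given $Z$. The smaller coefficient $d_0$ contains the variance that remains after regressing $\Delta$ on $\Delta'$. Hence the first status has two uses: it reveals the kernel in (1.1), and it explains part of the noise in $\Delta$. The second use requires separating the noise in $\Delta'$ from oscillations of $G$ at frequencies of order $n^{1/(2\alpha+3)}$. This is possible for $\gamma>\alpha$ and impossible for $\gamma<\alpha$. For $\gamma=\alpha$, formula (2.2) describes the balance and is a matrix version of the extremal problem of Pinsker (1980).

## 3. Oracle-estimator.

Let $s=s_n$ be integers that tend to infinity slowly. We require that, for large $n$, $s\le\log\log n$ and $C(s)\le\log n$, where $C(s)$ is a universal function specified in Section 7.3.

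Split the sample into two parts of size $\lceil n/\log n\rceil$ and a third part containing the rest. Denote their regressograms by $(\hat G_l,\hat H_l)$, $l=1,2,3$. Let $\tilde G$ minimize $\max_z|\int_0^z(\tilde G-\hat G_1)|$ among functions with $\tilde G(0)=0$ whose derivative $\tilde g$ satisfies $1/s\le\tilde g\le s$ and $\|\tilde g'\|\le s$. Define
$$\mathcal Vu:=\tilde g(0)u+\tilde g'*u,\qquad Y_1:=\mathcal V^{-1}\hat H_3,\qquad Y_2:=\hat G_3,$$
with $Y_1=Y_2=0$ outside $[0,1]$. These are noisy versions of $\bar F$ and $G$.

We smooth them jointly. For each integer $j\ge1$ consider the kernels in $C_c^\infty(\mathbb R)$ whose moments of orders $1,\dots,j$ vanish. Fix a countable dense set of those with integral one, and a countable dense set, containing zero, of those with integral zero. Also fix one such kernel $K_0$ with integral one and support in $[-1,0]$. A *scheme* consists of $j$, a number $N$ of equal cells of $[0,1]$, and for the $r$th cell a pair $K_r=(K_{r1},K_{r2})^\top$ taken from the first and the second set, respectively. Enumerate the schemes by $i=1,2,\dots$.

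Write
$$K[h]Y(x):=h^{-k-1}\int K^{(k)}((x-y)/h)\,Y(y)\,dy.$$
For scheme $i$, bandwidth $h$ and $x$ in the $r$th cell, define
$$\check\Psi_{i,h}(x):=\begin{cases}K_{r1}[h]Y_1(x)+K_{r2}[h]Y_2(x)&\text{if $x$ is farther than $h\log n$ from the ends of the cell},\\ K_0[h/\log n]Y_1(x)&\text{otherwise},\end{cases}\tag{3.1}$$
and truncate the result to $[0,\log n]$. Finally, let $\chi(x):=\chi_0((x-a)\log n)$, where $\chi_0$ is smooth, nonincreasing, equal to 1 on $(-\infty,0]$ and equal to 0 on $[1,\infty)$.

THEOREM 3.1. *Suppose that Assumptions 1–3 hold with an integer $\gamma\ge1$, and let $h=n^{-1/(2\alpha+3)}$. For every $\epsilon>0$ there is $i_0$ such that, for all large $n$ and all $F\in\mathcal F$, $G\in\mathcal G$,*
$$\min_{i\le i_0}\mathbb E\|\chi(\check\Psi_{i,h}-F^{(\beta)})\|^2\le(1+\epsilon)r_n\mathcal P(F,G).$$

The plug-in step may look suspicious, because $\tilde g(0)$ can converge much more slowly than $r_n^{1/2}$. It is harmless because the error in the kernel enters only through $(\tilde G-G)*f$, which is of order $n^{-1/2}$ up to logarithms.

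## 4. Adaptive estimation.

The second part of the sample selects the scheme and the bandwidth. Consider $i\le s$ and $h\in\{n^{-1/(2j+3)}:2\le j\le s\}$. Let $M_h$ be the power of two in $[h^{-1.1},2h^{-1.1})$. Let $\Psi_{i,h}$ be the $L_2[0,1]$-projection of $\chi\check\Psi_{i,h}$ on splines of degree $s$ with simple knots at the multiples of $1/M_h$. Set
$$\hat\theta(\varphi):=(-1)^k\int_0^1\varphi^{(k)}\,\mathcal V^{-1}\hat H_2,$$
and let $\hat\Psi$ be the candidate $\Psi_{i,h}$ that minimizes
$$\|\Psi_{i,h}\|^2-2\hat\theta(\chi\Psi_{i,h})+M_h^{2k+0.1}/n.\tag{4.1}$$
This estimator uses only the data, $a$ and $\beta$.

THEOREM 4.1. *Suppose that Assumptions 1–3 hold with an integer $\gamma\ge1$, and $\beta\in\{0,1\}$. Then*
$$\lim_{n\to\infty}\ \sup_{F\in\mathcal F,\,G\in\mathcal G}\frac{\mathbb E\|\hat\Psi-F^{(\beta)}\|_a^2}{r_n\mathcal P(F,G)}=1.$$

Thus the dealer's bound is sharp in all three polynomial regimes. It is attained without knowing $G$, $p$, the pivots, or any of $\alpha,\gamma,Q,Q',\rho$.

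## 5. Rough density of the initiating time.

Let $\tilde F$ minimize $\max_z|\int_0^z(\hat G*f-\hat H)|$ over $F\in\mathcal F$, where the regressograms use the whole sample. This estimator uses $\mathcal F$ but not $\mathcal G$ or $p$.

THEOREM 5.1. *Suppose that Assumptions 1–3 hold with $0<\gamma<1$, and $\beta\in\{0,1\}$. There are $C,c>0$ and a cdf $G_*\in\mathcal G$, none depending on $n$, such that for all large $n$*
$$\sup_{F\in\mathcal F,\,G\in\mathcal G}\mathbb E\|\tilde F^{(\beta)}-F^{(\beta)}\|_a^2\le C(\log n)^{-4\nu/(1-\gamma)},\tag{5.1}$$
$$\inf_{\hat\Psi}\sup_{F\in\mathcal F}\mathbb E_{F,G_*}\|\hat\Psi-F^{(\beta)}\|_a^2\ge c(\log n)^{-4\nu/(1-\gamma)}.\tag{5.2}$$
*In (5.2) the estimator may know $G_*$ and $p$.*

Since $Q'$ and $\rho$ may be arbitrarily small, such a density $g_*$ exists in every Hölder neighborhood of every pivot. It is obtained by passing $g_0$ through a filter that delays narrow frequency bands around $2,4,8,\dots$ beyond the end of the monitoring window.

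Titchmarsh (1926) proved that if $u,v\in L_1[0,\tau]$ and $u*v=0$ on $[0,\tau]$, then $u$ and $v$ vanish almost everywhere on intervals $[0,\tau_1]$ and $[0,\tau_2]$ with $\tau_1+\tau_2\ge\tau$. This gives identifiability of $F$. The upper bound (5.1) comes from the following quantitative version.

PROPOSITION 5.1. *Let $\gamma,a\in(0,1)$, $L\ge1$, $\beta\in\{0,1\}$, and let $\alpha\ge2$ be an integer. Suppose that $1/L\le g(0)\le L$, $[g]_\gamma\le L$, $u(0)=0$ and $\|u\|+\|u^{(\alpha)}\|\le L$. If $\max_{[0,1]}|\bar g*u|\le\varepsilon\le1/2$, then*
$$\|u^{(\beta)}\|_a\le C(\log(1/\varepsilon))^{-2(\alpha-\beta)/(1-\gamma)},$$
*where $C$ depends only on $\gamma,a,L,\alpha$.*

The construction used for (5.2) shows that this exponent cannot be improved.

## 6. Extension to an arbitrary initiating time.

We now drop Assumption 3. The distribution of $B$ may have atoms, gaps or a singular part, and its support may start at an unknown point. In this generality we compare the risk with a benchmark.

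For a measurable $\Gamma:[0,1]\to[0,1]$ and a density $q$, *model $(\Gamma,q)$* has observations $(Z,\Delta)$ with $Z\sim q$ and $\mathbb P(\Delta=1|Z)=\Gamma*f(Z)$. Let $R_n(\Gamma,q)$ be the minimax MISE over $\mathcal F$ for $n$ such observations. Then $R_n(G,p)$ is the minimax MISE in the traditional DCSC model, where the nuisance distributions are known and $\Delta'$ is not recorded.

THEOREM 6.1. *Suppose that Assumptions 1 and 2 hold, and $\beta\in\{0,1\}$. For every $\epsilon>0$ there are estimators $\hat\Psi_n$, depending only on $\epsilon$, $a$, $\beta$, $\mathcal F$ and the sample from $(Z,\Delta',\Delta)$, such that for every $p$ and every $G$ with $\mathbb P(B<1)>0$,*
$$\limsup_{n\to\infty}\frac{\sup_{F\in\mathcal F}\mathbb E\|\hat\Psi_n-F^{(\beta)}\|_a^2}{R_n(G,p)}\le1+\epsilon.$$

The constant 1 cannot be lowered, because for $B\equiv0$ the status $\Delta'$ is constant. The theorem is an existence result, and we do not claim uniformity in $G$. Its proof shows that an error of order $n^{-1/2}$ in the integrated kernel is statistically indistinguishable from a change of order $n^{-1/2}$ in $F$.

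REMARK 6.1. Consider a progressive process with several stages of independent durations, and suppose that only the current stage is observed. Theorem 6.1 applies to the duration of any stage that satisfies Assumption 2, with $B$ the time of entry into that stage.

REMARK 6.2. We do not treat dependent times, noninteger orders $\alpha$ or $\gamma>1$, or the whole window $a=1$. The sharp constant for $\gamma<1$ also remains open.

## 7. Proofs.

Below $C$ and $c$ are generic positive constants, and $\ell_n$ is a generic factor bounded by a power of $\log n$. In Sections 7.1–7.5 all bounds are uniform over $\mathcal F\times\mathcal G$.

### 7.1. Preliminaries.

On $\mathcal F$ we have $f\ge c$, $F(1)\le1-c$ and $\|f'\|\le C$. For bounded $D$, integration by parts gives
$$D*f=f(0)\bar D+f'*\bar D,\qquad|D*f(z)|\le C\max_{y\le z}|\bar D(y)|.\tag{7.1}$$

Consider a subsample of size at least $n/\log n$. By Chernoff's inequality, with probability $1-O(n^{-2})$ all bin counts are $1+o(1)$ times their means. We condition on such monitoring times. The conditional mean $G^\circ$ of $\hat G$ satisfies $G(z-w)\le G^\circ(z)\le G(z+w)$ and $\int|G^\circ-G|\le w$. By Hoeffding's inequality, for a fixed $\psi$,
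$$\Big|\int\psi(\hat G-G^\circ)\Big|\le\ell_nn^{-1/2}\|\psi\|\tag{7.2}$$
with probability $1-O(n^{-3})$. The same statements hold for $\hat H$. Taking indicators for $\psi$, we get with probability $1-O(n^{-2})$
$$\max_z\Big|\int_0^z(\hat G-G)\Big|+\max_z\Big|\int_0^z(\hat H-H)\Big|\le\ell_nn^{-1/2}.\tag{7.3}$$

The functional $\mathcal P$ is continuous under uniform convergence of $(f,g)$. Indeed, let $f$ and $g$ change by factors $1+O(\epsilon)$. Then so do the probabilities $H=g*F$, $G-H=g*(1-F)$ and $1-G$, uniformly in $z$. The squared conditional correlation of $\Delta$ and $\Delta'$ is at most $H/G\le1-c$. Hence the quadratic form $\Sigma$, including its factors $g(0)$, also changes by a factor $1+O(\epsilon)$. By (2.1), so does $\mu$.

LEMMA 7.1. *For $A=\mathrm{diag}(A_1,A_2)$ let*
$$v_A(x,\omega):=\min\{c^\top\Sigma(x)c:\ (\mathbf e-c)(\mathbf e-c)^\top\preceq\omega^{2\nu}A\}.$$
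*Then, with $0\cdot\infty=0$,*
$$\mathcal P=\inf_{A_1>0,\,A_2\ge0}\Big\{A_1Q+A_2S+\frac1\pi\int_0^a\!\!\int_0^\infty\omega^{2k}v_A\,d\omega\,dx\Big\}.\tag{7.4}$$

PROOF. Let $S>0$. The objective in (2.2) is concave, its supremum is finite because $\mu\le\min(P_{11},\Sigma_{11})$, and $P=0$ is strictly feasible. Lagrange duality therefore gives (7.4) with $A_1\ge0$ and with $v_A$ replaced by
$$\sup_{P\succeq0}\min_c\big\{c^\top\Sigma c+\mathrm{tr}\,P[(\mathbf e-c)(\mathbf e-c)^\top-\omega^{2\nu}A]\big\}.$$
The minimum may be restricted to the compact ellipse $c^\top\Sigma c\le\Sigma_{11}$. By the minimax theorem this expression equals $v_A$. For $A_1=0$ the integral is infinite.

If $S=0$, only $P_{11}$ can be nonzero, and $\mu=P_{11}\sigma^2/(P_{11}+\sigma^2)$ with $\sigma^2:=1/(\Sigma^{-1})_{11}$. The same argument in dimension one gives the integrand $\sigma^2(1-A_1^{1/2}\omega^\nu)_+^2$. This is the decreasing limit of $v_A$ as $A_2\to\infty$. ∎

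If $S=\infty$, then $A_2=0$ and $v_A=\Sigma_{11}(1-A_1^{1/2}\omega^\nu)_+^2$. Note that $\int_0^a\Sigma_{11}=d_\infty$ and $\int_0^a\sigma^2=d_0$. Put $A_1=t^{-2\nu}$ and $b=2\beta+3$. For $S\in\{0,\infty\}$, (7.4) becomes
$$\min_{t>0}\Big\{Qt^{-2\nu}+\frac{2\nu^2d\,t^{b}}{\pi b(b+\nu)(b+2\nu)}\Big\},$$
which equals (2.4). In particular, $\mathcal P$ is bounded away from zero on $\mathcal F\times\mathcal G$.

### 7.2. Proof of Theorem 2.1.

We use localized trigonometric priors, as in Golubev (1991), and the van Trees inequality, as in Belitser and Levit (1995). Here the prior moves $F$ and $G$ together.

Let $\Sigma_0$ be the matrix $\Sigma$ at the pivots, and fix a small $\epsilon>0$. Truncate a nearly optimal $P$, average it over small rectangles and multiply it by a constant slightly below one. We obtain a step function $P$, supported in a compact subset of $(0,a]\times(0,\infty)$, whose value in (2.2) is at least $(1-\epsilon)\mathcal P(F_0,G_0)$. It satisfies (2.3) strictly, except that $P_{22}\equiv0$ when $S=0$. Refine its $x$-cells $I_r$ so that $\Sigma_0^{-1}(x')\preceq(1+\epsilon)\Sigma_0^{-1}(x)$ for $x,x'\in I_r$.

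Let $I_r'$ be the concentric subinterval of length $(1-\epsilon)|I_r|$, with left end $x_r$. Take $\chi_r\in C_c^\infty(I_r)$ with $0\le\chi_r\le1$ and $\chi_r=1$ on $I_r'$. Set
$$J:=n^{1/(2\alpha+3)},\quad\omega_{rj}:=\pi j/|I_r'|,\quad P_{rj}:=P(x_r,\omega_{rj}/J),$$
$$\psi_{rj}(x):=\chi_r(x)(2/|I_r'|)^{1/2}\cos(\omega_{rj}(x-x_r)).$$
The prior is
$$(U,V)^\top:=n^{-1/2}\sum_{r,j}P_{rj}^{1/2}\xi_{rj}\psi_{rj},\qquad F:=F_0+U',\qquad G:=G_0+V.$$
The coordinates of the vectors $\xi_{rj}\in\mathbb R^2$ are i.i.d. with mean zero and variance one. They have a smooth compactly supported density with Fisher information at most $1+\epsilon$. There are $O(J)$ nonzero terms, all with $\omega_{rj}\asymp J$.

*The constraints.* The $i$th derivatives of $U$ and $V$ are uniformly $O(J^{i+1}n^{-1/2})=O(J^{i-\alpha-1/2})$, which is $o(1)$ for $i\le\alpha$. Hence every point of the prior defines a DCSC model and satisfies the bounds involving $\rho$. The bound involving $Q'$ holds if $\gamma<\alpha$, and $V=0$ if $\gamma>\alpha$.

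The quantities $\|U^{(\alpha+1)}\|^2$ and $\|V^{(\alpha+1)}\|^2$ are quadratic forms in $\xi$. Their means are at most the two integrals in (2.3) plus $o(1)$. By the Leibniz rule and trigonometric orthogonality, their matrices have operator norm $O(J^{2\alpha+2}/n)=O(1/J)$. Their squared Hilbert–Schmidt norms are therefore $O(1/J)$. By the Hanson–Wright inequality (Rudelson and Vershynin (2013)), a deviation of fixed size from the mean has probability $O(e^{-cJ})$. So the prior gives mass $1-O(e^{-cJ})$ to $\mathcal F\times\mathcal G$. Estimators may be taken bounded, and it suffices to bound the Bayes risk.

*The information.* Differentiate with respect to $\xi_{rj}$ in a direction $z$, and put $y:=P_{rj}^{1/2}z$ and $\psi:=\psi_{rj}$. Since $G*\psi''=g(0)\psi+g'*\psi$ and $g(0)=g_0(0)$,
$$n^{1/2}\dot G=y_2\psi,\qquad n^{1/2}\dot H=y_1g_0(0)\psi+y_1\,g'*\psi+y_2\,f*\psi.$$
Both convolutions are uniformly $o(1)$, because $g'$ and $f$ are within $o(1)$ of fixed smooth functions and $\max|\bar\psi|=O(1/J)$. All these terms vanish on a fixed neighborhood of zero. Outside it, the three status probabilities are bounded below.

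The information matrix of a trinomial distribution in its mean parameters is the inverse covariance matrix. Consequently the information of the sample in direction $z$ is
$$\int\psi^2\,y^\top\Sigma_0^{-1}y+o(|y|^2)\le(1+3\epsilon)\,y^\top\Sigma_0^{-1}(x)y\qquad\text{for every }x\in I_r.$$

*The risk.* The functions $\psi_{rj}^{(k)}/\omega_{rj}^k$ are orthonormal on $I_r'$. The corresponding coefficients of $F^{(\beta)}-F_0^{(\beta)}$ are $n^{-1/2}\omega_{rj}^k\mathbf e^\top P_{rj}^{1/2}\xi_{rj}$.

The van Trees inequality (Gill and Levit (1995)) bounds the Bayes risk for $z^\top\xi$ from below by $z^\top(\mathcal I+\mathcal I_0)^{-1}z$, where $\mathcal I$ is the averaged information of the data and $\mathcal I_0$ is that of the prior. Apply it to $\xi_{rj}$ conditionally on the other vectors. By (2.1), the risk for the $(r,j)$th coefficient is at least
$$(1+3\epsilon)^{-1}n^{-1}\omega_{rj}^{2k}\,\mu(P_{rj},\Sigma_0(x)),\qquad x\in I_r.$$
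Average over $x\in I_r$, sum over $r$ and $j$, and use Bessel's inequality. Since $J^{2k+1}/n=r_n$, the Bayes risk is at least $(1-\epsilon)^2(1+3\epsilon)^{-1}r_n\mathcal P(F_0,G_0)(1+o(1))$. Continuity of $\mathcal P$ completes the proof. ∎

### 7.3. Proof of Theorem 3.1.

By the Cauchy–Schwarz inequality and induction, the $j$-fold convolution of $\tilde g'$ has norm at most $s^j/\sqrt{(j-1)!}$. The Neumann series gives
$$\mathcal V^{-1}u=u/\tilde g(0)+\varrho*u,\qquad s+\|\varrho\|\le C(s).$$
We take $C(s)$ large enough to serve also in the two spline inequalities of Section 7.4.

If the theorem fails, it fails along a sequence $(F_n,G_n)$ with $i_0\to\infty$. By compactness we may assume that $f_n$ and $g_n$ converge uniformly. Let $\Sigma$ and $\mathcal P$ refer to the limit. It suffices to find, for every $\epsilon>0$, one scheme whose risk along this sequence is at most $(\mathcal P+C\epsilon+o(1))r_n$. We omit the index $n$.

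Because of the truncation, events of probability $O(n^{-2})$ are negligible. We condition on the monitoring times and the first subsample, assume (7.3), and bound the risk of the untruncated estimator.

*Step 1: the estimated kernel.* By (7.3) and the definition of $\tilde G$, the function $D:=\int_0^\cdot(G-\tilde G)$ satisfies $\max|D|\le\ell_nn^{-1/2}$ and $\|D'''\|\le2s$. By interpolation, $\tilde g(0)-g(0)\to0$. Since $\mathcal V\bar F=\tilde G*f$, formula (7.1) and the $O(w)$ bias of the regressograms give
$$\|\mathbb EY_1-\bar F\|+\|\mathbb EY_2-G\|\le\ell_nn^{-1/2}.\tag{7.5}$$
By Young's inequality, these errors contribute to (3.1) a function with squared norm at most $\ell_nh^{-2k}/n=o(r_n)$.

The noise term $\varrho*(\hat H_3-\mathbb E\hat H_3)$ is equally small. Indeed, $\mathrm{Var}\int\psi\hat H_3\le C\|\psi\|^2/n$. The weight function of this term at any point $x$ has norm at most $\ell_nh^{-k}\|\varrho\|$, by Young's inequality again.

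*Step 2: the ends of the cells.* The second line of (3.1) is used on a set of measure $O(h\log n)$. On the part of this set where $\chi>0$, the integrated variance is at most $\ell_nh^{-2k}/n$ and the integrated squared bias is $O((h/\log n)^{2\nu})$. Both are $o(r_n)$.

*Step 3: the choice of kernels.* Take $A$ within $\epsilon$ of the infimum in (7.4). The constraint in $v_A$ says that $\mathbf e-c\in|\omega|^\nu A^{1/2}\mathbb B$, where $\mathbb B$ is the unit disc. Let $c_r(\omega)$ be the minimizer at $x=r/N$, extended as an even function. It vanishes for $|\omega|^{2\nu}\ge1/A_1$, and it is bounded by a constant that depends only on $A$. Hence for large $N$ we may use $c_r$ throughout the $r$th cell at a cost of at most $\epsilon$ in (7.4).

Replace $c_r$ by $\mathbf e$ near the origin, and then mollify it at a much smaller scale. The constraint sets are convex and increase with $|\omega|$, so the constraint is preserved up to a factor arbitrarily close to one. The inverse Fourier transform is a Schwartz function with integral $\mathbf e$ and all other moments zero.

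Cut this function off far from the origin, restore its moments of orders $0,\dots,\nu$, and approximate it from the countable sets with $j=\nu$. These changes are arbitrarily small in the Schwartz topology and have zero moments up to order $\nu$. Their Fourier transforms are therefore bounded by an arbitrarily small multiple of $|\omega|^\nu$. If $A_2=0$, the second component is zero and we leave it so. We obtain a scheme whose Fourier transforms $\hat K_r$ satisfy
$$|(\hat K_r(\omega)-\mathbf e)^\top z|\le(1+\epsilon)|\omega|^\nu|A^{1/2}z|\quad\text{for all }z\in\mathbb C^2,\tag{7.6}$$
and, by Plancherel's identity, with $r(x)$ the cell of $x$,
$$\int_0^a\!\!\int K_{r(x)}^{(k)}(t)^\top\Sigma(x)K_{r(x)}^{(k)}(t)\,dt\,dx\le\frac1\pi\iint\omega^{2k}v_A+2\epsilon.\tag{7.7}$$

*Step 4: the variance.* The values of $(\hat H_3/\tilde g(0),\hat G_3)$ on different bins are independent. On the bin containing $x$ their covariance matrix is $(\Sigma(x)+o(1))/(nw)$, uniformly in $x$. By the Cauchy–Schwarz inequality on each bin, their integral against a vector function $\psi$ has variance at most $n^{-1}\int\psi^\top(\Sigma+o(1)I)\psi$. Hence the integrated variance is at most $h^{-2k-1}n^{-1}=r_n$ times the left side of (7.7), plus $o(r_n)$.

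*Step 5: the bias.* Up to (7.5), the mean of the first line of (3.1) is the convolution of $(F^{(\beta)},g^{(\beta)})$ with $h^{-1}K_r(\cdot/h)$. For large $n$ it uses only values from the $r$th cell.

By the moment conditions, the pivots contribute $O(h^{\nu+1})$ to the norm of the bias. So does $g-g_0$ if $\gamma>\alpha$. If $\gamma<\alpha$, then $K_{r2}=0$ and $g$ does not appear.

Extend the remaining functions beyond the cell as polynomials of degree less than $\alpha$. Then (7.6) and Plancherel's identity bound their integrated squared bias on the cell by
$$(1+\epsilon)^2h^{2\nu}\int_{\rm cell}\big\{A_1[(F-F_0)^{(\alpha)}]^2+A_2[(g-g_0)^{(\alpha)}]^2\big\},$$
where the second term is present only if $\gamma=\alpha$. The sum over cells is at most $(1+\epsilon)^2r_n(A_1Q+A_2S)$. Adding the variance and using (7.4) completes the proof. ∎

### 7.4. Proof of Theorem 4.1.

We use two standard inequalities for splines of degree $s$ with mesh $1/M$; see DeVore and Lorentz (1993). The distance from $\phi$ to the spline space is at most $C(s)M^{-\nu}\|\phi^{(\nu)}\|$ for $\nu\le s$. Every spline $\varphi$ satisfies $\|\varphi^{(i)}\|\le C(s)M^i\|\varphi\|$ for $i\le2$.

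Put $\Lambda(\Psi):=\|\Psi-\chi F^{(\beta)}\|^2$, and write $\mathrm{pen}(\Psi)$ for the last term of (4.1). Let $\Psi^\circ$ be the candidate with the bandwidth and the best scheme of Theorem 3.1. The distance from $\chi F^{(\beta)}$ to its spline space is at most $\ell_nM_h^{-\nu}=o(r_n^{1/2})$. Thus
$$\mathbb E\Lambda(\Psi^\circ)\le(1+\epsilon+o(1))r_n\mathcal P(F,G).$$
Also $\mathrm{pen}(\Psi^\circ)=o(r_n)$, because $1.1(2k+0.1)<2k+1$.

Let $\varphi:=\Psi-\Psi^\circ$ for a candidate $\Psi$. The spline spaces are nested, so $\varphi$ is a spline with the finer mesh $1/M$ of the two. Since $\bar F(0)=F(0)=0$ and $\chi$ vanishes near 1,
$$\int\chi\varphi F^{(\beta)}=(-1)^k\int(\chi\varphi)^{(k)}\bar F.$$
The candidates are independent of the second subsample. Apply (7.2) and (7.5) to $\hat H_2$. With probability $1-O(n^{-2})$, for all candidates,
$$\Big|\hat\theta(\chi\varphi)-\int\chi\varphi F^{(\beta)}\Big|\le\ell_nn^{-1/2}M^k\|\varphi\|=o(1)[\mathrm{pen}(\Psi)+\mathrm{pen}(\Psi^\circ)]^{1/2}\|\varphi\|.$$
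The last step uses that $M\ge n^{1/(2s+3)}$ exceeds every power of $\log n$. Now $\|\varphi\|^2\le2\Lambda(\Psi)+2\Lambda(\Psi^\circ)$, so the definition of $\hat\Psi$ gives
$$\Lambda(\hat\Psi)\le(1+o(1))[\Lambda(\Psi^\circ)+\mathrm{pen}(\Psi^\circ)].$$
On the exceptional event, $\|\hat\Psi\|\le\log n$. Finally, $\|\hat\Psi-F^{(\beta)}\|_a^2\le\Lambda(\hat\Psi)$ and $\epsilon$ is arbitrary. The reverse inequality is Theorem 2.1. ∎

### 7.5. Proofs for Section 5.

Write $\mathcal Lu(\zeta):=\int_0^\infty e^{-\zeta t}u(t)\,dt$ and $\sigma:=\mathrm{Re}\,\zeta$.

LEMMA 7.2. *Let $\psi$ be analytic in the unit disc, with $|\psi|\le1$ and $\psi(0)\ne0$. If $|z_0|=1-\delta$, $0<\delta\le1$, then the mean of $\log(1/|\psi|)$ over the circle $|z-z_0|=\delta/2$ is at most $(8/\delta)\log(1/|\psi(0)|)$.*

PROOF. Factor $\psi$ into a Blaschke product and a zero-free function bounded by one. For the latter the claim follows from the mean value property and Harnack's inequality. For a Blaschke factor with zero $b$ the mean is
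$$\log\frac{|1-\bar bz_0|}{\max(|z_0-b|,\delta/2)},$$
where $\bar b$ is the complex conjugate. Since $|1-\bar bz_0|^2=|z_0-b|^2+(1-|b|^2)(1-|z_0|^2)$, this is at most $4(1-|b|^2)/\delta\le(8/\delta)\log(1/|b|)$. Sum over the zeros. ∎

PROOF OF PROPOSITION 5.1. We may assume that $\lambda:=\frac12\log(1/\varepsilon)$ is large. Extend $g$ by $g(1)$ and $u$ by zero to $(1,\infty)$. Put $v:=\bar g*u$ and $\Phi(\zeta):=\zeta\mathcal Lg(\zeta)$. We have $|v|\le\varepsilon$ on $[0,1]$ and $|v(t)|\le Ct$ afterwards. Hence
$$\Phi\cdot\mathcal Lu=\zeta^2\mathcal Lv,\qquad|\mathcal Lv(\zeta)|\le Ce^{-\sigma}\quad\text{for }1\le\sigma\le2\lambda.\tag{7.8}$$

Extend $g_1:=g-g(0)$ by zero to the negative axis, and let $g_2(t)$ be its average over $[t-1/|\zeta|,t]$. Then $g_2(0)=0$, $|g_1-g_2|\le L|\zeta|^{-\gamma}$ and $|g_2'|\le L|\zeta|^{1-\gamma}$. Therefore
$$|\Phi(\zeta)-g(0)|\le2L|\zeta|^{1-\gamma}/\sigma.\tag{7.9}$$

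Fix $a<a_1<a_2<1$. Let $W:=\eta\lambda^2$, where $\eta>0$ is chosen below, and define $\Omega$ by $12L^2\Omega^{1-\gamma}=W$. For large $\lambda$ we have $2\lambda\le W\le\Omega$.

Take $|\omega|\le\Omega$ and consider the disc $|\zeta-i\omega-W|<W$, which touches the imaginary axis at $i\omega$. In this disc $|\zeta|\le3\Omega$, so (7.9) gives $|\Phi-g(0)|\le W/(2L\sigma)$. Also $|\zeta-i\omega|^2<2W\sigma$. It follows that
$$\psi(\zeta):=\frac{\Phi(\zeta)(\zeta-i\omega)^2}{5LW^2}$$
is bounded by one in the disc and has modulus at least $1/(10L^2)$ at its center.

Apply Lemma 7.2 with $\delta=\lambda/W$ to the circle $|\zeta-i\omega-\lambda|=\lambda/2$, on which $|\Phi|\ge|\psi|$. The mean of $\log(1/|\Phi|)$ over this circle is at most $8\eta\lambda\log(10L^2)$. The function $\log|\mathcal Lu|$ is subharmonic, and the mean of $\sigma$ over the circle is $\lambda$. So (7.8) gives
$$\log|\mathcal Lu(\lambda+i\omega)|\le-\lambda+C+2\log(3\Omega)+8\eta\lambda\log(10L^2).$$
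Choose $\eta$ with $8\eta\log(10L^2)<1-a_2$. Then, for large $\lambda$,
$$|\mathcal Lu(\lambda+i\omega)|\le e^{-a_2\lambda}\quad\text{for }|\omega|\le\Omega,\qquad\text{and}\qquad\Omega\asymp\lambda^{2/(1-\gamma)}.\tag{7.10}$$

Take a fixed Gevrey cutoff $\vartheta$, supported in $(-1,a_1)$ and equal to 1 on $[0,a]$, with $|\vartheta^{(j)}|\le C^{j+1}(j!)^2$ for all $j$. Repeated integration by parts shows that $X(y):=\int\vartheta(t)e^{(\lambda+iy)t}dt$ satisfies $|X(y)|\le C\exp(a_1\lambda-c|y|^{1/2})$. Put $\phi:=\vartheta u$, with $\phi=0$ outside $[0,1]$. By Parseval's identity,
$$\int\phi(t)e^{-i\omega_0t}dt=\frac1{2\pi}\int\mathcal Lu(\lambda+i\omega)X(\omega-\omega_0)\,d\omega.$$
Let $|\omega_0|\le\Omega/2$. Use (7.10) for $|\omega|\le\Omega$ and $|\mathcal Lu|\le L$ elsewhere. The last display is then at most $Ce^{-(a_2-a_1)\lambda}+Ce^{\lambda-c\Omega^{1/2}}$ in modulus, which is $O(e^{-c\lambda})$ because $\Omega^{1/2}/\lambda\to\infty$.

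Since $u(0)=0$, the function $\phi$ has a square integrable derivative on the whole line. Plancherel's identity yields
$$\|\phi\|\le Ce^{-c\lambda}+2\|\phi'\|/\Omega.$$
The interpolation inequality on $[0,1]$ gives $\|\phi'\|\le C\|\phi\|^{1-1/\alpha}$. Hence $\|\phi\|\le C\Omega^{-\alpha}$ and $\|\phi'\|\le C\Omega^{1-\alpha}$, which is the assertion. ∎

PROOF OF (5.1). On the event (7.3) the criterion defining $\tilde F$ is at most $\ell_nn^{-1/2}$ at the true $F$, and hence at $\tilde F$. Using (7.3) again, $\max|G*(\tilde F-F)|\le\ell_nn^{-1/2}$. Apply Proposition 5.1 to $u=\tilde F-F$. Off this event the loss is bounded. ∎

PROOF OF (5.2). *The kernel.* For a small $\eta>0$ let $\omega_j:=2^j$ and $W_j:=\eta\omega_j^{1-\gamma}$, and define
$$\Phi_m(\zeta):=\exp\Big\{-\sum_{j=1}^mW_j\Big(\frac1{\zeta-i\omega_j}+\frac1{\zeta+i\omega_j}\Big)\Big\},\qquad m\le\infty.$$
For finite $m$, the function $\Phi_m(\zeta)/\zeta$ is analytic at infinity and vanishes there. It is therefore the Laplace transform of the real function $\kappa_m(t)$ equal to the sum of the residues of $e^{\zeta t}\Phi_m(\zeta)/\zeta$. The residue at zero is 1.

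To bound the residue at $i\omega_j$, write $\zeta=i\omega_j+\tau$ with $|\tau|\le\omega_j/4$. Every other singular point $\pm i\omega_l$ is at distance at least $\omega_l/4$ from $\zeta$. So the other terms of the exponent total at most $8\eta\sum_l2^{-l\gamma}\le1$ in modulus.

Integrate over the circle $|\tau|=\min(W_j,(W_j/t)^{1/2})$. On it $|\mathrm{Re}(\tau t-W_j/\tau)|\le1$. Hence the residue is at most $CW_j/\omega_j=C\eta2^{-j\gamma}$ in modulus, and its derivative in $t$ is at most $C\eta2^{j(1-\gamma)}$. These bounds are uniform in $t\ge0$ and $m$. Summing over $j$ gives
$$|\kappa_m(t)-1|\le C\eta,\qquad|\kappa_m(t)-\kappa_m(t')|\le C\eta|t-t'|^\gamma.$$
A subsequence converges locally uniformly to a function $\kappa$ with the same bounds and with $\mathcal L\kappa=\Phi_\infty/\zeta$ for $\sigma>0$.

Set $g_*:=g_0(0)\kappa+g_0'*\kappa$. Then $g_*-g_0=g_0(0)(\kappa-1)+g_0'*(\kappa-1)$, so $G_*:=\bar g_*$ belongs to $\mathcal G$ for small $\eta$.

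*The alternative.* Let $N:=\lceil\log n\rceil$. Let $\phi$ be the density of $a/2$ plus a sum of $N$ independent variables uniform on $[0,a/(2N)]$. It is supported in $[a/2,a]$, and
$$\|\phi\|\ge1,\qquad\max|\phi^{(i)}|\le(4N/a)^{i+1}\ \ (i\le\alpha),\qquad|\mathcal L\phi(\tau)|\le\min\{1,(4N/(a|\tau|))^N\}\ \ (\mathrm{Re}\,\tau\ge0).$$
Put $C_1:=4e^3/a$ and take the smallest $j$ with $W_j\ge3C_1^2N^2$. Then $\omega:=\omega_j\asymp N^{2/(1-\gamma)}$.

Consider $\zeta=i\omega+\tau$ with $\mathrm{Re}\,\tau=N$. Every term of the sum defining $\Phi_\infty$ has a positive real part. There are two cases.

- If $|\tau|\le C_1N$, then $|\Phi_\infty(\zeta)|\le\exp(-W_jN/|\tau|^2)\le e^{-3N}$.
- If $|\tau|>C_1N$, then $|\Phi_\infty(\zeta)|\le1$ and $|\mathcal L\phi(\tau)|\le e^{-3N}(C_1N/|\tau|)^2$.

Laplace inversion along this line gives $|\kappa*(\phi e^{i\omega\cdot})|\le Ce^{-2N}\le Cn^{-2}$ on $[0,1]$.

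Let $u(t):=\frac12Q^{1/2}\omega^{-\alpha}\phi(t)\cos(\omega t)/\|\phi\|$. Since $N^2=o(\omega)$, we have $\max|\phi^{(i)}|=o(\omega^i)$ for $1\le i\le\alpha$. Therefore
$$\|u^{(\alpha)}\|^2\le Q/4+o(1),\qquad\max|u'|\to0,\qquad\|u^{(\beta)}\|_a^2=(Q/8+o(1))\omega^{-2\nu}.$$
Thus $F_0+u\in\mathcal F$ for large $n$. Replacing $F_0$ by $F_0+u$ leaves $G_*$ unchanged and changes $H$ by $g_*{*}u=O(n^{-2})$. The total variation distance between the two samples is $O(1/n)$. Hence one of the two risks is at least $c\omega^{-2\nu}$, which is (5.2). ∎

### 7.6. Proof of Theorem 6.1.

Fix $G$ and $p$; generic constants may now depend on them and on $\delta$ below. Put $R_n:=R_n(G,p)$ and $b_0:=\inf\{b:G(b)>0\}<1$. We first show that
$$nR_n\to\infty,\qquad R_m\le5(n/m)^2R_n\quad\text{for }n^{1/2}\le m\le n\text{ and large }n.\tag{7.11}$$

For the first claim, take any number $K$ of smooth functions $V_i$ with disjoint supports in $(a/2,a)$ and $\|V_i^{(\beta)}\|=1$. The functions $F_0+cn^{-1/2}\sum\pm V_i$ belong to $\mathcal F$ for large $n$. Changing one sign changes $H$ by a function of norm at most $2cn^{-1/2}$ that vanishes up to $b_0+a/2$. Beyond that point $H(1-H)$ is bounded below. Assouad's lemma gives $\liminf nR_n\ge c'K$, with $c'$ independent of $K$.

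For the second claim, fill each of $n$ places with a real observation with probability $t=m/(2n)$, and otherwise with one simulated under $F_0$. This produces a sample under $tF+(1-t)F_0\in\mathcal F$. More than $m$ real observations are needed with probability at most $e^{-m/6}$. Hence $R_m\le t^{-2}R_n+Ce^{-m/6}$.

*Conversion.* Let $0<\delta\le1/6$. Given $\lfloor(1-2\delta)n\rfloor$ pairs $(Z,\Delta)$ and a *target* $(\Gamma,q)$, generate $n$ new pairs as follows. Draw $Z^*\sim q$. With probability $1-3\delta$ attach the status of an unused observation from the same bin (zero if there is none). Otherwise attach a Bernoulli status with mean $\Gamma*f_0(Z^*)$.

Apply to the new pairs an estimator $\Psi^*$ whose maximal risk in model $(\Gamma,q)$ is at most $R_n(\Gamma,q)+1/n$. Return
$$\tilde\Psi:=(\Psi^*-3\delta F_0^{(\beta)})/(1-3\delta).$$

Call a deterministic sequence $(\Gamma_n,q_n)$ *adjacent* if the following hold.

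(A1) The $q_n$ are uniformly bounded, and $\int_Iq_n/\int_Ip\to1$ uniformly over the bins $I$.

(A2) The sequence $n^{1/2}(\bar\Gamma_n-\bar G)$ is relatively compact in $L_2[0,1]$.

(A3) $\lim_{\eta\downarrow0}\limsup_n\sup_{F\in\mathcal F}\,n\int_0^{b_0+\eta}(\sqrt{\Gamma_n*f}-\sqrt{G*f})^2=0$.

The definition, and Lemma 7.4 below, apply equally when the $n$th pair is attached to a sample size $m_n\to\infty$. An adjacent sequence remains adjacent for $m_n\le n$, because the bins are nested.

LEMMA 7.3. *Let $(\hat G,\hat p)$ be computed from $\lfloor\delta n\rfloor$ observations. For every $\epsilon>0$ there are events $E_n$ with $\liminf\mathbb P(E_n)\ge1-\epsilon$ such that every sequence of values of $(\hat G,\hat p)$ taken on $E_n$ is adjacent.*

PROOF. Condition on monitoring times as in Section 7.1, so that (A1) holds. The process $W(z):=n^{1/2}\int_0^z(\hat G-G^\circ)$ interpolates partial sums of independent centered variables. The variance of $\hat G$ on a bin is at most $CG^\circ/(nw)$. Together with Doob's inequality this gives
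$$\mathbb E(W(x)-W(y))^2\le C|x-y|,\qquad\mathbb EY(z)\le C,\quad\text{where }Y(z):=\max_{y\le z}W^2(y)\big/\overline{G^\circ}(z)$$
and $0/0:=0$. By Markov's inequality there is $M$ such that, with probability at least $1-\epsilon$,
$$\|W\|^2+\iint\frac{(W(x)-W(y))^2}{|x-y|^{3/2}}\,dx\,dy+\int_0^1\frac{Y(z)}{|z-b_0|^{1/2}}\,dz\le M.$$
The first two terms confine $W$ to a ball of a fractional Sobolev space, which is compact in $L_2$. Since $n^{1/2}w\to0$, (A2) follows.

By (7.1) and $f\ge c$, we have $n(\sqrt{\hat G*f}-\sqrt{G^\circ*f})^2\le CY$. The function $Y$ vanishes before $b_0-w$, so $\int_0^{b_0+\eta}Y\le M\max(\eta,w)^{1/2}$. Finally, $H(z-w)\le G^\circ*f(z)\le H(z+w)$, and $H$ is monotone and Lipschitz. This gives $\int_0^{b_0+\eta}(\sqrt{G^\circ*f}-\sqrt H)^2\le Cw^{3/2}=o(1/n)$, and (A3) follows. ∎

LEMMA 7.4. *Let $(\Gamma_n^1,q_n^1)$ and $(\Gamma_n^2,q_n^2)$ be adjacent. Convert observations from the first model with the second as the target. Then for every $M>0$*
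$$\sup_{F\in\mathcal F}\mathbb E\min(\|\tilde\Psi-F^{(\beta)}\|_a^2,MR_n)\le(1-3\delta)^{-2}R_n(\Gamma_n^2,q_n^2)+o(R_n).$$

PROOF. Take any $F_n\in\mathcal F$; we may pass to subsequences. By (A1) and Chernoff's inequality, no bin is exhausted with probability tending to one. We may thus regard the new pairs as i.i.d. with design $q_n^2$ and regression function $(1-3\delta)H_n^\circ+3\delta\Gamma_n^2*f_0$. Here $H_n^\circ$ consists of the bin averages, under $q_n^1$, of $H_n:=\Gamma_n^1*f_n$.

All regression functions below are at most $1-c$. So the total variation distance between samples with regression functions $h_1$ and $h_2$ is at most $Cn^{1/2}\|\sqrt{h_1}-\sqrt{h_2}\|$. This bound does not increase when the same nonnegative function is added to both.

We have $H_n\ge c\bar\Gamma_n^1$ and $|H_n'|\le C(\Gamma_n^1+(\bar\Gamma_n^1)^{1/2})$. Hence $\sqrt{H_n}$ has bounded variation and oscillates by $O(w^{1/2})$ on each bin. Therefore $\|\sqrt{H_n^\circ}-\sqrt{H_n}\|^2\le Cw^{3/2}=o(1/n)$, and we may replace the regression function by
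$$h_n:=(1-3\delta)H_n+3\delta\Gamma_n^2*f_0.$$

Put $f_n^*:=(1-3\delta)f_n+3\delta f_0$. We claim that, along a subsequence, for every $\epsilon>0$ there is a smooth $v$ with
$$\limsup_n n^{1/2}\Big\|\sqrt{h_n}-\sqrt{\Gamma_n^2*(f_n^*+n^{-1/2}v)}\Big\|\le\epsilon.\tag{7.12}$$

By (A3), choose $\eta<1-b_0$ such that for $v=0$ the interval $[0,b_0+\eta]$ contributes at most $\epsilon/2$. For $v\in C_c^\infty(\eta,1)$ and $z\le b_0+\eta$,
$$|\Gamma_n^2*v(z)|\big/\sqrt{\Gamma_n^2*f_n^*(z)}\le C\max|v|\;\bar\Gamma_n^2(b_0)^{1/2}\to0.$$
So such a $v$ does not affect this contribution.

On $[b_0+\eta,1]$ the regression functions are bounded away from zero. There it suffices to make the $L_2$-norm of $n^{1/2}(h_n-\Gamma_n^2*f_n^*)-\Gamma_n^2*v$ small. By (7.1),
$$n^{1/2}(h_n-\Gamma_n^2*f_n^*)=(1-3\delta)[f_n(0)D_n+f_n'*D_n],\qquad D_n:=n^{1/2}(\bar\Gamma_n^1-\bar\Gamma_n^2).$$
Convolution with a fixed $L_2$ function is a compact operator. By (A2) the right side therefore converges in $L_2$ along a subsequence. Also $\Gamma_n^2*v\to G*v$.

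It remains to see that $\{G*v:v\in C_c^\infty(\eta,1)\}$ is dense in $L_2[b_0+\eta,1]$. If $\phi$ is orthogonal to this set, then the convolution of $\phi(1-\cdot)$ with $G$ vanishes on $[0,1-\eta]$. By Titchmarsh's theorem $\phi(1-\cdot)$ vanishes on $[0,1-\eta-b_0]$, so $\phi=0$. This proves (7.12).

The function $f_n^*+n^{-1/2}v$ is the density of $(1-3\delta)F_n+3\delta[F_0+\bar v/(3\delta n^{1/2})]$, which belongs to $\mathcal F$ for large $n$. So, up to total variation $C\epsilon+o(1)$, the estimator $\Psi^*$ receives a genuine sample from the target model under this cdf. The shift $n^{-1/2}\bar v$ changes the truncated loss by $O((R_n/n)^{1/2})=o(R_n)$, by (7.11). The total variation error costs at most $(C\epsilon+o(1))MR_n$. Let $\epsilon\to0$. ∎

The next lemma removes the truncation. It combines the majority vote of Nemirovsky and Yudin (1983) with the intersection of confidence sets used by Devroye et al. (2016).

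LEMMA 7.5. *Suppose that for large $n$ and every $m\in[n^{1/2},n]$ some rule turns $m$ observations into a closed ball of $L_2[0,a]$. Suppose that for every $F\in\mathcal F$, with probability at least $3/4$, this ball contains $F^{(\beta)}$ and has radius at most $7R_m^{1/2}$. Then these rules and $\delta n$ further observations turn any estimator $\tilde\Psi$ into an estimator $\hat\Psi$ with*
$$\mathbb E\|\hat\Psi-F^{(\beta)}\|_a^2\le\mathbb E\min(\|\tilde\Psi-F^{(\beta)}\|_a^2,MR_n)+(\delta+o(1))R_n,$$
*uniformly over $\mathcal F$. Here $M$ depends only on $\delta$.*

PROOF. For $j_0\le j\le j_n:=\lceil\log^2n\rceil$, compute $j$ balls from disjoint groups of size $\lfloor n/j^3\rfloor$. This uses at most $n/(j_0-1)$ observations. Let $\mathcal C_j$ be the closed convex hull of the points that lie in more than half of these balls. Let $\mathcal C_{j_n+1}$ be a fixed closed ball containing all the estimands.

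Call level $j$ good if more than half of its balls have the stated property. By Hoeffding's inequality this has probability at least $1-e^{-j/8}$. At a good level, $\mathcal C_j$ contains $F^{(\beta)}$. By (7.11) it also lies within distance $32j^3R_n^{1/2}$ of $F^{(\beta)}$.

Let $\hat\Psi$ be the projection of $\tilde\Psi$ on $\bigcap_{j\ge\hat\jmath}\mathcal C_j$, where $\hat\jmath\ge j_0$ is the smallest index that makes this set nonempty. There are three cases.

- If all levels are good, the loss is at most $\min(\|\tilde\Psi-F^{(\beta)}\|_a^2,32^2j_0^6R_n)$.
- If the last bad level is $j<j_n$, the loss is at most $32^2(j+1)^6R_n$.
- Level $j_n$ is bad with probability $o(1/n)$, and the loss is always bounded.

Choose $j_0$ so that $1/(j_0-1)$ and $32^2\sum_{j\ge j_0}(j+1)^6e^{-j/8}$ are both at most $\delta$. ∎

*Continuity of the minimax risk.* Let $(\Gamma_n,q_n)$ be adjacent. Convert observations from this model with target $(G,p)$. Apply Lemma 7.4 with $\delta=1/6$ and sample size $m$. By Markov's inequality, the ball with center $\tilde\Psi$ and radius $6R_m^{1/2}$ satisfies the hypothesis of Lemma 7.5. For any $\delta$, the two lemmas now give
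$$R_n(\Gamma_n,q_n)\le[(1-3\delta)^{-2}+\delta+o(1)]R_n.$$
Next convert observations from $(G,p)$ with target $(\Gamma_n,q_n)$. The same ball rule applies, since the constant sequence $(G,p)$ is adjacent. This gives
$$R_n\le(1-3\delta)^{-2}R_n(\Gamma_n,q_n)+(\delta+o(1))R_n.$$
As $\delta$ is arbitrary, $R_n(\Gamma_n,q_n)/R_n\to1$. By Lemma 7.3, $R_n(\hat G,\hat p)/R_n\to1$ in probability.

*The estimator.* Compute $(\hat G,\hat p)$ from $\lfloor\delta n\rfloor$ observations, and convert $\lfloor(1-2\delta)n\rfloor$ other observations with this target. Condition on the first group. Lemmas 7.3 and 7.4 and the continuity just proved give, for every $M$,
$$\sup_{F\in\mathcal F}\mathbb E\min(\|\tilde\Psi-F^{(\beta)}\|_a^2,MR_n)\le[(1-3\delta)^{-2}+o(1)]R_n.$$

Run the same procedure on $m$ observations with $\delta=1/6$. The ball with center $\tilde\Psi$ and radius $6R_m^{1/2}(\hat G,\hat p)$ then satisfies the hypothesis of Lemma 7.5, and it uses neither $G$ nor $p$. That lemma yields an estimator with maximal risk at most $[(1-3\delta)^{-2}+\delta+o(1)]R_n$. Averaging over the randomization does not increase the risk. It remains to choose $\delta$ with $(1-3\delta)^{-2}+\delta\le1+\epsilon$. ∎
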